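# Identifiability of non-penetrating anti-plane cracks: three loads for one crack, no finite number for two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cracks with non-penetrating faces inside a homogeneous body are identified from boundary measurements in the scalar (anti-plane) model. The loads are fixed independently of the unknown cracks. In the plane, three explicit loads determine every single piecewise smooth crack, and no two loads do. No finite set of loads determines all pairs of straight cracks. Nevertheless, an explicit two-dimensional space of loads determines every finite family of disjoint Lipschitz cracks, and a subset of this space does so exactly when its directions are dense. The positive results rest on a Radó–Kneser–Choquet theorem for the variational inequality. Applied with unbounded amplitudes, the same loads determine cohesive cracks together with their Barenblatt surface energy, provided its derivative is continuous and bounded. In dimension three and higher, no finite-dimensional space of loads determines all single smooth cracks.

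2020 *Mathematics Subject Classification.* 35R30, 35J87, 49J40, 74R10.

*Key words and phrases.* Inverse problem, variational inequality, non-penetrating crack, cohesion, stream function, uniqueness.

## 1. Introduction

This paper determines which boundary loads identify cracks whose faces may come into contact. The state is a scalar displacement solving a variational inequality, and the part of a crack that stays closed does not affect it. We ask whether loads chosen before the experiment can expose every crack.

The question comes from Kovtunenko and Kunisch [19], who recover a breaking line in this model by shape optimization; see also [12, 18, 20]. They show that one measurement does not determine the part in contact [19, Lemma 4.2]. In their computations the whole line is found only after the traction has been changed so as to open it. Their line cuts through the body, so the two pieces can be pulled apart. We consider interior cracks under pure traction, where no load opens every crack.

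For linear cracks in the plane the answer is classical. Friedman and Vogelius [11] proved that two measurements determine one crack. Bryan and Vogelius [7] treated several cracks, and by Alessandrini and Diaz Valenzuela [3] and Kim and Seo [16] two measurements suffice for any finite number of them. For three dimensions see [2, 4, 10], and for nonlinear impedance laws see [14]. Unilateral cracks were identified numerically in [1]. De Hoop, Lassas, Lu, Oksanen and Zhao [8] determine a solid Signorini obstacle from one measurement; see also [24]. Their argument uses the interior of the obstacle, which a crack does not have. We know of no earlier characterization of the loads that determine non-penetrating cracks.

Stream functions, loads with one positive and one negative arc, and the exclusion of critical points are taken from [3, 7, 11]. In those works a crack is a level line of the stream function, and loads can be superposed. Both properties fail under non-penetration, and the answer changes. Statements (i)–(v) below concern the plane.

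(i) *A nonlinear Radó–Kneser–Choquet theorem.* The stream function is monotone along each crack, and this gives a comparison principle for differences of states. For suitable two-dimensional spaces $\mathcal G$ of loads, the stress at any point off the cracks depends homeomorphically on the load (Theorem 3.1).

(ii) *One measurement.* For piecewise smooth cracks, one measurement determines the state and the open part of the cracks (Lemma 4.2).

(iii) *One crack.* A subset of $\mathcal G$ determines all single piecewise smooth cracks if and only if it lies in no closed half-plane. Three loads suffice, and no two loads of any kind do (Theorem 4.1).

(iv) *Several cracks.* A subset of $\mathcal G$ determines all finite families of disjoint Lipschitz cracks if and only if its directions are dense. No finite set of loads of any kind determines all pairs of segments, because one segment can keep the other closed (Theorem 4.2).

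(v) *Cohesion.* With unbounded amplitudes, the loads in (iii) and (iv) determine both the cracks and an unknown surface energy with continuous bounded derivative (Theorem 5.1).

(vi) *Higher dimensions.* For $d\ge3$, no finite-dimensional space of loads determines all single smooth cracks, although the space of all loads does (Theorem 6.1).

The counterexamples are for cracks without cohesion. We do not treat the Lamé system or stability estimates.

## 2. The variational inequality and hidden cracks

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with connected boundary. The observation boundary $\Gamma^{\rm O}\subset\partial\Omega$ is relatively open and nonempty. The shear modulus is normalized to one, and the *loads* form the space
$$L:=\Big\{g\in L^2(\partial\Omega)\ \Big|\ \int_{\partial\Omega}g\,dS=0\Big\},\qquad \langle g,w\rangle:=\int_{\partial\Omega}gw\,dS .$$

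We use the following geometry.

(C1) A *crack* is the image of the disc $\{x_d=0,\ |x|\le1\}$ under an orientation-preserving bi-Lipschitz map $\Phi$ from a neighbourhood of this disc into $\Omega$. Its positive face is the image of the upper face. A *crack family* $\Sigma$ is a finite, possibly empty, union of disjoint cracks. Two families are equal if they agree as sets and have the same positive faces.

(C2) A crack is *smooth* if $\Phi$ can be chosen as a $C^\infty$ diffeomorphism. For $d=2$ it is *piecewise smooth* if it is a $C^\infty$ curve near all but finitely many of its points. Polygonal arcs are included.

The set $\Omega\setminus\Sigma$ is connected, and the Poincaré and trace inequalities hold in it. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega\setminus\Sigma)$. The normal $\nu$ points to the positive side, and $[\![w]\!]=w^+-w^-$ is the jump. In a chart, the jumps of functions from $H^1(\Omega\setminus\Sigma)$ are exactly the functions in $H^{1/2}(\mathbb R^{d-1})$ supported in the closed unit disc. Set
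$$V(\Sigma):=\Big\{w\in H^1(\Omega\setminus\Sigma)\ \Big|\ \int_{\Gamma^{\rm O}}w\,dS=0\Big\},\qquad \mathcal C(\Sigma):=\{w\in V(\Sigma)\mid [\![w]\!]\ge0\}.$$
For the mechanical background of the constraint see [13, 15].

The *state* $u_g=u_g^\Sigma$ is the unique minimizer of $\mathcal E(w):=\frac12\|\nabla w\|^2-\langle g,w\rangle$ over $\mathcal C(\Sigma)$. Equivalently, $u_g\in\mathcal C(\Sigma)$ and
$$(\nabla u_g,\nabla w)\ge\langle g,w\rangle\quad\text{for all }w\in\mathcal C(\Sigma),\quad\text{with equality for }w=u_g. \tag{2.1}$$
Constants may be added to the test functions. On smooth parts of $\Sigma$, this means
$$[\![\partial_\nu u_g]\!]=0,\qquad [\![u_g]\!]\ge0,\qquad \partial_\nu u_g\le0,\qquad [\![u_g]\!]\,\partial_\nu u_g=0 .$$
The map $g\mapsto u_g$ is Lipschitz continuous and positively homogeneous. We call
$$K_g:=\operatorname{supp}[\![u_g]\!]\subset\Sigma$$
the *open part*. It is the smallest closed set outside which $u_g$ is locally of class $H^1$, and $u_g$ is harmonic in $\Omega\setminus K_g$.

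A set $A\subset L$ *determines* a class $\mathfrak S$ of crack families if, for all $\Sigma,\tilde\Sigma\in\mathfrak S$,
$$u_g^\Sigma=u_g^{\tilde\Sigma}\ \text{ on }\Gamma^{\rm O}\text{ for all }g\in A\quad\Longrightarrow\quad\Sigma=\tilde\Sigma .$$
Objects belonging to $\tilde\Sigma$ carry a tilde. For compact $F\subset\Omega$, the *outer component* of $\Omega\setminus F$ is the one adjacent to $\partial\Omega$.

**Lemma 2.1.** *Let $F\subset\Omega$ be compact. Let $u,\tilde u\in H^1(\Omega\setminus F)$ be harmonic, with the same Neumann data on $\partial\Omega$ and the same trace on $\Gamma^{\rm O}$. Then $u=\tilde u$ in the outer component of $\Omega\setminus F$.*

*Proof.* The difference, extended by zero across $\Gamma^{\rm O}$, is weakly harmonic and hence analytic. □

**Lemma 2.2.** *Let $\Sigma\subset\tilde\Sigma$ be crack families with the same positive faces on $\Sigma$, where the cracks of $\tilde\Sigma$ are smooth. Suppose that $u=u_g^\Sigma$ is harmonic in an open neighbourhood $N\subset\Omega$ of the closure of $\tilde\Sigma\setminus\Sigma$, and that $\partial_\nu u\le0$ on $\tilde\Sigma\cap N$. Then $u_g^{\tilde\Sigma}=u$.*

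*Proof.* Take $\chi\in C_c^\infty(N)$ with $0\le\chi\le1$ and $\chi=1$ near the closure of $\tilde\Sigma\setminus\Sigma$. For $w\in\mathcal C(\tilde\Sigma)$ we have $(1-\chi)w\in\mathcal C(\Sigma)$, while Green's formula gives
$$(\nabla u,\nabla(\chi w))=-\int_{\tilde\Sigma}\chi\,\partial_\nu u\,[\![w]\!]\,dS\ge0 .$$
Hence $u$ satisfies (2.1) for $\tilde\Sigma$. □

## 3. Stream functions and a nonlinear Radó–Kneser–Choquet theorem

In Sections 3–5 we take $d=2$. Each crack is parametrized by $\gamma(s)=\Phi(s,0)$, $s\in[-1,1]$, so that its positive face lies on the left. Define
$$\mathcal M:=\{\psi\in H^1(\Omega)\mid \psi\circ\gamma\text{ is nondecreasing for every crack of }\Sigma\}$$
and, for $w\in H^1(\Omega\setminus\Sigma)$ and $\psi\in H^1(\Omega)$,
$$b(w,\psi):=\sum_{\gamma}\int_{-1}^1([\![w]\!]\circ\gamma)\,(\psi\circ\gamma)'\,ds .$$
The integrals stand for the duality between $H^{1/2}$ and $H^{-1/2}$.

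**Lemma 3.1.** *There is a unique $v_g\in H^1(\Omega)$ with zero mean on $\partial\Omega$ and $\nabla v_g=(-\partial_2u_g,\partial_1u_g)$ almost everywhere. Its trace on $\partial\Omega$ is a counterclockwise primitive of $g$. Moreover, $v_g\in\mathcal M\cap C(\overline\Omega)$, and*
$$(\nabla v_g,\nabla\psi)=b(u_g,\psi)\quad\text{for all }\psi\in H_0^1(\Omega), \tag{3.1}$$
$$(\nabla v_g,\nabla(\psi-v_g))\ge0\quad\text{for all }\psi\in\mathcal M\text{ with }\psi-v_g\in H_0^1(\Omega). \tag{3.2}$$

The proof is given in Appendix A.

The *stream function* $v_g$ is harmonic in $\Omega\setminus K_g$. Its boundary values are linear in $g$ and independent of $\Sigma$. On smooth parts of a crack, its derivative with respect to arc length equals $-\partial_\nu u_g$.

The next lemma takes the place of superposition.

**Lemma 3.2.** *Let $g,h\in L$, $c\in\mathbb R$ and $f=v_g-v_h$. Every connected component of $\{x\in\overline\Omega\mid f(x)>c\}$ meets $\partial\Omega$. The same holds for $\{f<c\}$.*

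*Proof.* Suppose that a component $W$ of $\{f>c\}$ does not meet $\partial\Omega$. Put $\theta=f-c$ in $W$ and $\theta=0$ elsewhere. This function is continuous. It lies in $H_0^1(\Omega)$ as the limit of the compactly supported functions $(\theta-\varepsilon)^+$.

At each point, the continuous function $v_g-\theta$ equals $v_g$ or $v_h+c$. A continuous selection of two continuous nondecreasing functions on an interval is nondecreasing. Indeed, if different functions are selected at two points, then by connectedness the two functions agree at a point in between. Thus $v_g-\theta\in\mathcal M$, and likewise $v_h+\theta\in\mathcal M$.

By (3.2), $(\nabla v_g,\nabla\theta)\le0\le(\nabla v_h,\nabla\theta)$. Hence $\|\nabla\theta\|^2=(\nabla f,\nabla\theta)\le0$, a contradiction. For $\{f<c\}$, exchange $g$ and $h$. □

We now fix a space of loads with the following property.

(G) $\mathcal G\subset L$ is a two-dimensional subspace, and each $g\in\mathcal G$ is nonnegative on an arc of $\partial\Omega$ and nonpositive on the complementary arc.

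For example, let $\eta_1,\eta_2,\eta_3\in L^2(\partial\Omega)$ be nonnegative, have integral one, and be supported in three disjoint arcs, which may be arbitrarily short. Then (G) holds for the span of
$$g_1=\eta_1-\eta_2,\qquad g_2=\eta_2-\eta_3,\qquad g_3=\eta_3-\eta_1 . \tag{3.3}$$

**Theorem 3.1.** *Let (G) hold and let $\Sigma$ be any crack family.*

*(a) If $g\ne h$ belong to $\mathcal G$ and $x\in\Omega\setminus(K_g\cup K_h)$, then $\nabla v_g(x)\ne\nabla v_h(x)$.*

*(b) For every $x\in\Omega\setminus\Sigma$, the map $g\mapsto\nabla v_g(x)$ is a positively homogeneous homeomorphism of $\mathcal G$ onto $\mathbb R^2$.*

*Proof.* (a) Put $f=v_g-v_h$ and $c=f(x)$. By (G), the sets $\{f>c\}\cap\partial\Omega$ and $\{f<c\}\cap\partial\Omega$ are connected. By Lemma 3.2, the relatively open subsets $\{f>c\}$ and $\{f<c\}$ of $\overline\Omega$ are then connected, and hence path-connected.

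The function $f$ is harmonic near $x$. It is not constant there, since otherwise it would be constant in $\Omega\setminus\Sigma$ and $g=h$. If $\nabla f(x)=0$, there are four short segments issuing from $x$ on which, in cyclic order, $f-c$ is positive, negative, positive and negative. Joining the first and third segments within $\{f>c\}$ gives a Jordan curve in $\{f>c\}\cup\{x\}$ which coincides with them near $x$. This curve separates the second segment from the fourth, contrary to the connectedness of $\{f<c\}$.

(b) The map is continuous, positively homogeneous and, by (a), injective. By invariance of domain it is open. Its image is therefore a cone containing a neighbourhood of zero. □

For $\Sigma=\emptyset$ this is the classical argument for the Radó–Kneser–Choquet theorem; see [5, 9].

## 4. Identification of cracks in the plane

We first describe what one measurement reveals.

**Lemma 4.1.** *If the cracks of $\Sigma$ are piecewise smooth, then $v_g(K_g)\subset\mathbb R$ has Lebesgue measure zero.*

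The proof is given in Appendix B.

**Lemma 4.2.** *Let $\Sigma,\tilde\Sigma$ be families of piecewise smooth cracks, and let $g\in L$. If $u_g=\tilde u_g$ on $\Gamma^{\rm O}$, then $u_g=\tilde u_g$ almost everywhere in $\Omega$, and $K_g=\tilde K_g$.*

*Proof.* We may assume $g\neq0$, and we drop the index $g$. Let $G$ be the outer component of $\Omega\setminus(K\cup\tilde K)$. By Lemma 2.1, $u=\tilde u$ in $G$, so $v=\tilde v$ on $\overline G$.

Suppose that $\Omega\setminus\overline G$ has a component $D$. Then $\partial D\subset\overline G\cap(K\cup\tilde K)$. Hence $v(\partial D)\subset v(K)\cup\tilde v(\tilde K)$, which is a null set by Lemma 4.1.

On the sphere, every component of the complement of a continuum has connected boundary [22]. We apply this to the continuum $\overline G\cup(\mathbb R^2\setminus\Omega)\cup\{\infty\}$ and find that $\partial D$ is connected. Thus $v$ is constant on $\partial D$, and Lemma 3.2 with $h=0$ shows that it is constant in $D$. By analyticity it is constant in $\Omega\setminus\Sigma$, contrary to $g\ne0$.

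Therefore $G$ is dense in $\Omega$, which forces $G=\Omega\setminus(K\cup\tilde K)$. So $u=\tilde u$ almost everywhere, and this function determines its open part. □

It remains to find loads whose open parts cover the crack. In what follows, half-planes of $\mathcal G$ are bounded by lines through zero.

**Lemma 4.3.** *Let (G) hold and let $\Sigma$ be a single crack. If $A\subset\mathcal G$ lies in no closed half-plane, then $\bigcup_{g\in A}K_g$ is dense in $\Sigma$.*

*Proof.* Zero is interior to the convex hull of $A$, and hence to the convex hull of finitely many nonzero elements $g_1,\dots,g_m$ of $A$. These have at least three different directions. Multiplying them by positive numbers does not change their open parts, so we may assume $\sum_kg_k=0$. Put
$$U=\sum_ku_{g_k},\qquad z=\sum_kv_{g_k}\in H_0^1(\Omega)\cap\mathcal M .$$
Suppose that $\gamma(I)$ misses every $K_{g_k}$ for some open interval $I\subset(-1,1)$.

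We claim that $z$ is constant on $\gamma(I)$. Otherwise there are $s_1<s_2$ in $I$ with $c_1:=z(\gamma(s_1))<c_2:=z(\gamma(s_2))$. Set
$$T(t)=\min(\max(t,c_1),c_2),\qquad\psi=T(z)-T(0)\in H_0^1(\Omega).$$
Since $\Sigma$ is a single crack and $z\circ\gamma$ is nondecreasing, $(\psi\circ\gamma)'$ is supported in $[s_1,s_2]$. The jump of $U$ vanishes near this interval. Summing (3.1) over $k$ gives
$$\|\nabla\psi\|^2=(\nabla z,\nabla\psi)=b(U,\psi)=0 .$$
This is impossible, because $\psi(\gamma(s_2))-\psi(\gamma(s_1))=c_2-c_1>0$.

Each $v_{g_k}$ is nondecreasing along $\Sigma$, so each is constant on $\gamma(I)$. Take $s\in I$ at which $\gamma'(s)$ exists, and put $x=\gamma(s)$. All the vectors $\nabla v_{g_k}(x)$ are orthogonal to $\gamma'(s)\neq0$. They are nonzero by Theorem 3.1(a) with $h=0$. Among three loads with different directions, two must then satisfy $\nabla v_{g_i}(x)=\nabla v_{tg_j}(x)$ for some $t>0$. This contradicts Theorem 3.1(a). □

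**Theorem 4.1.** *Let (G) hold, and let $\mathfrak S_1$ consist of the empty set and all single piecewise smooth cracks. A set $A\subset\mathcal G$ determines $\mathfrak S_1$ if and only if it lies in no closed half-plane. In particular, the three loads (3.3) determine $\mathfrak S_1$. No two loads in $L$ determine $\mathfrak S_1$.*

*Proof.* Let $A$ lie in no closed half-plane, and let $\Sigma,\tilde\Sigma\in\mathfrak S_1$ have the same data. Lemma 4.2 gives $u_g=\tilde u_g$ and $K_g=\tilde K_g$ for $g\in A$. By Lemma 4.3, $\Sigma=\tilde\Sigma$ as sets. If this set is nonempty, some $u_g$ has a nonzero jump on it, and the sign of the jump fixes the positive face. The loads (3.3) span $\mathcal G$ and sum to zero, so they lie in no closed half-plane.

For the negative statements it suffices to find a smooth arc along which the stream functions $v_g^\emptyset$, $g\in A$, of the uncracked body are all nondecreasing. By Lemma 2.2, this arc and all its subarcs give the same states as no crack.

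Suppose that $\ell\ge0$ on $A$ for a nonzero linear form $\ell\in\mathcal G^\star$. By Theorem 3.1(b), the map $x\mapsto(g\mapsto v_g^\emptyset(x))$ is a local diffeomorphism of $\Omega$ into $\mathcal G^\star$. A local preimage of a segment with direction $\ell$ is the required arc.

Finally, let $A=\{g,h\}\subset L$. If $\nabla v_g^\emptyset$ and $\nabla v_h^\emptyset$ are independent at some point, both functions increase along a short segment through that point. Otherwise the gradients are parallel everywhere. Both functions are then constant along a regular level arc of a nonconstant one, or along every arc if both are constant. □

Consequently, for exact data the sum of the three least-squares misfits has the true crack as its only minimizer in $\mathfrak S_1$.

Lemma 4.3 fails for two cracks. The reason is that a crack acts as a rectifier: near one of its faces, it turns almost all directions of stress into a common half-plane.

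**Lemma 4.4.** *Let $S\subset L$ be compact and $x_0\in\Omega$. Suppose that some closed ray issuing from zero contains none of the vectors $\nabla u_g^\emptyset(x_0)$, $g\in S$. Then there are a straight crack $\Sigma_0$, a point $y\in\Omega\setminus\Sigma_0$ and a vector $n$ such that*
$$n\cdot\nabla u_g^{\Sigma_0}(y)<0\quad\text{for all }g\in S. \tag{4.1}$$

The proof is given in Appendix C.

We say that $A\subset\mathcal G$ has *dense directions* if $\{tg\mid t>0,\ g\in A\}$ is dense in $\mathcal G$. An example is the rotating load $g_1\cos\vartheta+g_2\sin\vartheta$ with rational $\vartheta$.

**Theorem 4.2.** *Let (G) hold.*

*(a) If $A\subset\mathcal G$ has dense directions, then $A$ determines the class of all crack families.*

*(b) Let $A$ be a subset of $\mathcal G$ without dense directions, or any finite subset of $L$. Then there are two different families, each consisting of two straight cracks, whose states coincide for all $g\in A$.*

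*Proof.* (a) Theorem 3.1(b) gives the following property:
$$\text{for every family }\Sigma,\ y\in\Omega\setminus\Sigma,\ \tau\ne0\text{ there is }g\in A\text{ with }\ \tau\cdot\nabla v_g^\Sigma(y)<0. \tag{4.2}$$
Let $\Sigma,\tilde\Sigma$ have the same data, and let $G$ be the outer component of $\Omega\setminus(\Sigma\cup\tilde\Sigma)$. By Lemma 2.1, $v_g=\tilde v_g$ on $\overline G$ for $g\in A$.

Suppose that $\Sigma$ and $\tilde\Sigma$ differ as sets. If $\partial G\cap\Omega$ were contained in $\Sigma\cap\tilde\Sigma$, then $G$ would be open and closed in the connected set $\Omega\setminus(\Sigma\cap\tilde\Sigma)$. It would equal this set, which forces $\Sigma=\tilde\Sigma$ as sets. So, after exchanging the families if necessary, $\partial G$ contains a point of $\Sigma\setminus\tilde\Sigma$.

In a chart around this point, at least one side of $\Sigma$ lies in $G$. Hence $\partial G$ contains a subarc of $\Sigma\setminus\tilde\Sigma$. Along it, $\tilde v_g=v_g$ is nondecreasing for every $g\in A$. At a point $y=\gamma(s)$ of this subarc where $\tau=\gamma'(s)$ exists, this contradicts (4.2) for $\tilde\Sigma$.

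Thus the families agree as sets, and their states agree in $\Omega\setminus\Sigma$. Suppose that one crack has opposite orientations in the two families. Then, for every $g\in A$, the jump of $u_g$ vanishes on it and $v_g$ is constant along it. So $u_g$ is also the state of the family obtained by deleting this crack, and (4.2) fails for that family.

(b) Let $S$ be the closure of $\{g/\|g\|_{L^2(\partial\Omega)}\mid g\in A\setminus\{0\}\}$. If $A$ is finite, choose $x_0$ outside the discrete critical sets of the functions $u_g^\emptyset$, $g\in S$. If $A\subset\mathcal G$ does not have dense directions, choose any $x_0$; by Theorem 3.1(b), $g\mapsto\nabla u_g^\emptyset(x_0)$ is a linear isomorphism of $\mathcal G$ onto $\mathbb R^2$. In both cases Lemma 4.4 applies.

By compactness of $S$, inequality (4.1) holds in a disc around $y$ that does not depend on $g$. By Lemma 2.2, any segment in this disc with normal $n/|n|$ can be added to $\Sigma_0$ without changing the states. Two different such segments give the required families. □

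## 5. Identification of Barenblatt's cohesion

Following [19], we add a surface energy $\int_\Sigma\alpha([\![u]\!])\,dS$, under the assumption

(A) $\alpha\in C^1([0,\infty))$, $\alpha(0)=0$, and $\alpha'$ is bounded.

An *equilibrium* for the load $g$ is any $u\in\mathcal C(\Sigma)$ such that
$$(\nabla u,\nabla(w-u))+\int_\Sigma\alpha'([\![u]\!])[\![w-u]\!]\,dS\ge\langle g,w-u\rangle\quad\text{for all }w\in\mathcal C(\Sigma). \tag{5.1}$$
Equilibria exist by minimization, since the trace operator is compact. They need not be unique, and the next theorem holds for any choice of them.

**Theorem 5.1.** *Let $d=2$, and let $A$ determine a class $\mathfrak S$ containing the empty set, as in Theorem 4.1 or 4.2(a). Let $\Sigma,\tilde\Sigma\in\mathfrak S$, and let $\alpha,\tilde\alpha$ satisfy (A). Suppose that for each $g\in A$ there are amplitudes $t_k\to\infty$ and equilibria $u_k$ of $(\Sigma,\alpha)$ and $\tilde u_k$ of $(\tilde\Sigma,\tilde\alpha)$ for the loads $t_kg$, with $u_k=\tilde u_k$ on $\Gamma^{\rm O}$. Then $\Sigma=\tilde\Sigma$. If $\Sigma\neq\emptyset$, then also $\alpha=\tilde\alpha$.*

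*Proof.* Test (5.1) with $t_ku_g$, and test (2.1) for the load $t_kg$ with $u_k$. Adding the results and using the trace inequality gives
$$\|\nabla(u_k-t_ku_g)\|\le C\sup|\alpha'| .$$
Thus $u_k/t_k\to u_g$, and likewise $\tilde u_k/t_k\to\tilde u_g$. The states without cohesion therefore agree on $\Gamma^{\rm O}$, so $\Sigma=\tilde\Sigma$. By Lemma 2.1, $u_k=\tilde u_k$ in $\Omega\setminus\Sigma$.

Let $\varphi\in C_c^1(0,\infty)$, and choose $\theta\in V(\Sigma)$ with $[\![\theta]\!]=\varphi([\![u_k]\!])$. For small $\varepsilon$, the functions $u_k\pm\varepsilon\theta$ are admissible in both inequalities (5.1). Subtraction gives
$$\int_\Sigma(\alpha'-\tilde\alpha')([\![u_k]\!])\,\varphi([\![u_k]\!])\,dS=0 .$$
Hence $\alpha'=\tilde\alpha'$ at all positive points of the essential range of $[\![u_k]\!]$.

In a chart, the jump is a compactly supported function in $H^{1/2}(\mathbb R)$, and its essential range is an interval containing zero. Indeed, a gap would produce by truncation the indicator function of a set of positive finite measure in $H^{1/2}(\mathbb R)$, and no such function exists [6].

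If $\Sigma\ne\emptyset$, then $[\![u_g]\!]\ne0$ for some $g\in A$, since $A$ distinguishes $\Sigma$ from the empty set. For this $g$, the essential supremum of $[\![u_k]\!]$ tends to infinity. Thus $\alpha'=\tilde\alpha'$ on $(0,\infty)$. □

In particular, three monotone loading tests, continued to unbounded amplitude, determine a single piecewise smooth crack and its cohesion law.

## 6. Hidden cracks in higher dimensions

We return to cracks without cohesion. In the plane, Theorem 3.1 shows that (4.1) cannot hold on the whole unit circle of $\mathcal G$. For $d\ge3$ there is no such obstruction.

**Lemma 6.1.** *Let $d\ge3$ and let $S\subset L\setminus\{0\}$ be compact. Then (4.1) holds for some smooth crack $\Sigma_0$, some point $y\in\Omega\setminus\Sigma_0$ and some unit vector $n$.*

The crack is the wall of a chamber with a small hole. The constraint keeps the displacement inside the chamber above the displacement outside, which fixes the direction of the stress in the hole. The proof is given in Appendix D.

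**Lemma 6.2.** *Let $d\ge3$, let $S\subset L$ be compact, and let (4.1) hold for a smooth crack $\Sigma_0$. Then there are two different smooth cracks whose states coincide for all $g\in S$.*

Here a thin ribbon is led from $\Sigma_0$ to $y$, where it stays closed. The proof is given in Appendix E.

**Theorem 6.1.** *Let $d\ge3$.*

*(a) For every compact $S\subset L\setminus\{0\}$ there are two different smooth cracks whose states coincide for all positive multiples of the loads in $S$. In particular, no finite-dimensional subspace of $L$ determines the class of single smooth cracks.*

*(b) The space $L$ determines the class of all families of smooth cracks.*

*Proof.* Part (a) follows from Lemmas 6.1 and 6.2 and homogeneity. For a subspace, take its unit sphere as $S$.

(b) We use a standard Runge argument. Let $x\notin\tilde\Sigma$ and let $n$ be a unit vector. We claim that the pairs $(\partial_{\tilde\nu}P|_{\tilde\Sigma},\partial_nP(x))$, with $P$ a harmonic polynomial, are dense in $C(\tilde\Sigma)\times\mathbb R$.

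Let a measure $m$ and a number $c$ annihilate these pairs. The Newtonian potential of $\operatorname{div}(\tilde\nu m+cn\delta_x)$ is locally integrable and vanishes near infinity. By analyticity it vanishes outside the null set $\tilde\Sigma\cup\{x\}$, so the divergence is zero. Testing with smooth functions having prescribed normal derivatives gives $m=0$ and $c=0$. This proves the claim.

Now let $\Sigma\ne\tilde\Sigma$. After exchanging them if necessary, there is a point $x\in\Sigma$ at which either $x\notin\tilde\Sigma$ or $\tilde\nu(x)=-\nu(x)$. In both cases the claim provides $P$ with $\partial_{\tilde\nu}P<0$ on $\tilde\Sigma$ and $\partial_\nu P(x)>0$. We normalize $P$ to have zero mean on $\Gamma^{\rm O}$ and let $g$ be its normal derivative on $\partial\Omega$.

By Lemma 2.2, $\tilde u_g=P$. If the data agreed, Lemma 2.1 would give $u_g=P$. Then (2.1) would imply $\partial_\nu P\le0$ on $\Sigma$, a contradiction. □

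## Appendix A. Proof of Lemma 3.1

We drop the index $g$. Testing (2.1) with $\pm w$, $w\in H^1(\Omega)$, shows that the field $\nabla u\in L^2(\Omega)^2$ is divergence-free in all of $\Omega$. Since $\Omega$ is simply connected, $v$ exists.

For $w\in H^1(\Omega\setminus\Sigma)$ and $\psi\in H^1(\Omega)$, Stokes' formula reads
$$\int_{\Omega\setminus\Sigma}\det(\nabla w,\nabla\psi)\,dx=\langle\partial_\tau\psi,w\rangle+b(w,\psi), \tag{A.1}$$
where $\tau$ is the counterclockwise tangent of $\partial\Omega$. It is checked in the charts, because the left-hand side is invariant under orientation-preserving bi-Lipschitz maps. Taking $w=u$ gives (3.1).

Next take $\psi=v$, for which $\det(\nabla w,\nabla v)=\nabla w\cdot\nabla u$. Functions $w$ without jump give $\partial_\tau v=g$. Then (2.1) becomes
$$b(w,v)\ge0\quad\text{for all }w\in\mathcal C(\Sigma),\qquad b(u,v)=0. \tag{A.2}$$
Choosing nonnegative jumps in $C_c^\infty(-1,1)$ shows that $v\in\mathcal M$.

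By dilation and mollification, such jumps are dense among the nonnegative functions of $H^{1/2}(\mathbb R)$ supported in $[-1,1]$. Therefore $b(u,\psi)\ge0$ for all $\psi\in\mathcal M$. Together with (3.1) and $b(u,v)=0$, this proves (3.2).

By (3.2), $v$ is the unique minimizer of the Dirichlet integral in $\mathcal M$ with its boundary values. Truncation preserves $\mathcal M$, so $v$ is bounded. A bounded monotone function in $H^{1/2}(-1,1)$ has no jumps and extends continuously to $[-1,1]$. Thus $v$ is harmonic in $\Omega\setminus\Sigma$ and has a continuous trace on $\partial\Omega\cup\Sigma$.

Each component of $\partial\Omega\cup\Sigma$ is a nondegenerate continuum, so all its points are regular for the Dirichlet problem. Approximate the trace uniformly by smooth functions. The corresponding variational solutions are continuous on $\overline\Omega$, and they converge uniformly to $v$ by the weak maximum principle. Hence $v\in C(\overline\Omega)$.

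## Appendix B. Proof of Lemma 4.1

We work near a smooth interior point of a crack and square the complex gradient, a device known from the planar thin obstacle problem; cf. [21, 23].

Let $s$ be arc length and $t$ the signed distance in the direction $\nu$. With the curvature $\varkappa$ and $m=1-\varkappa(s)t$, the Dirichlet integral is $\int(m^{-1}u_s^2+mu_t^2)\,ds\,dt$. The constraint is invariant under translations in $s$. The usual difference quotient argument [15, 17] therefore gives $u\in H^2$ locally up to $t=0$ from both sides.

In particular, $\nabla u\in L^p$ for all $p<\infty$. Interior estimates bound $|t||D^2u|$ by the maximal function of $|\nabla u|$, so $tD^2u\in L^p$ as well. The equation $(m^{-1}u_s)_s+(mu_t)_t=0$ now gives $u_{ss}+u_{tt}\in L^p$ on both sides.

For $t>0$ put
$$w(s,t)=u(s,t)-u(s,-t),\qquad F=w_s-iw_t .$$
Then $F\in H^1$ and $\bar\partial F=\frac12(w_{ss}+w_{tt})\in L^p$. Hence $F^2\in W^{1,q}$ for $q<2$, and $\bar\partial(F^2)\in L^p$ for all $p<\infty$.

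On $t=0$ we have $F=\phi'+2i\lambda$, where $\phi=[\![u]\!]\ge0$ and $\lambda=v_s=-u_t\ge0$. Taking $w=(1\pm\zeta)u$ in (A.2), with a cutoff function $0\le\zeta\le1$, gives $\lambda\phi=0$. Since $\phi\in H^1$, we have $\phi'=0$ almost everywhere on $\{\phi=0\}$. Thus $\lambda\phi'=0$, and $F^2=(\phi')^2-4\lambda^2$ is real on $t=0$.

The Schwarz reflection of $F^2$ is therefore a $W^{1,q}$ function whose $\bar\partial$-derivative lies in $L^p$ with $p>2$. Such a function is continuous. It follows that $4\lambda^2=\max(-F^2,0)$ is continuous on $t=0$.

So $v$ is $C^1$ along the crack, and its derivative vanishes on the closure $K_g$ of $\{\phi>0\}$. The critical values of a $C^1$ function of one variable form a null set. Countably many such neighbourhoods cover $\Sigma$ up to finitely many points, which proves the lemma.

## Appendix C. Proof of Lemma 4.4

Choose coordinates in which $x_0=0$ and the omitted ray has direction $-e_1$. Put $\xi=\nabla u_g^\emptyset(0)$. By compactness there are $\varepsilon,c>0$ such that
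$$\varepsilon\xi_1+|\xi_2|\ge c\quad\text{for all }g\in S. \tag{C.1}$$
Let $\Sigma_r=[-r,r]\times\{0\}$ with $\nu=e_2$. Define
$$H(y)=\operatorname{Im}\big(\sqrt{\zeta^2-1}-\zeta\big),\qquad\zeta=y_1+iy_2,$$
with the branch of the root asymptotic to $\zeta$. This function is harmonic off $[-1,1]\times\{0\}$, and $\nabla H=O(|y|^{-2})$ at infinity. On the two faces, $H=\pm\sqrt{1-y_1^2}$ and $\partial_2H=-1$.

By Green's formula, $w_r:=u_g^{\Sigma_r}-u_g^\emptyset$ minimizes
$$\tfrac12\|\nabla w\|^2-\int_{\Sigma_r}\partial_2u_g^\emptyset\,[\![w]\!]\,dS$$
over $\mathcal C(\Sigma_r)$. Up to a constant, $\hat w_r(x):=r\xi_2^+H(x/r)$ minimizes over the same cone
$$\tfrac12\|\nabla w\|^2-\xi_2\int_{\Sigma_r}[\![w]\!]\,dS-\langle\hat g_r,w\rangle ,$$
where $\hat g_r=O(r^2)$ is the normal derivative of $\hat w_r$ on $\partial\Omega$. Indeed, the derivative of this functional at $\hat w_r$ is $w\mapsto\xi_2^-\int_{\Sigma_r}[\![w]\!]\,dS$. It is nonnegative on the cone and vanishes at $\hat w_r$.

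We have $\partial_2u_g^\emptyset-\xi_2=O(r)$ on $\Sigma_r$, and scaling gives $\int_{\Sigma_r}|[\![w]\!]|\,dS\le Cr\|\nabla w\|$. The two linear terms thus differ by $O(r^2)$ in the dual norm, whence $\|\nabla(w_r-\hat w_r)\|=O(r^2)$. For fixed $y\notin[-1,1]\times\{0\}$, the mean value property yields
$$\nabla u_g^{\Sigma_r}(ry)=\xi+\xi_2^+\nabla H(y)+O(r)\quad\text{uniformly for }g\in S. \tag{C.2}$$

Let $y$ approach the point of the upper face at which $-y_1/\sqrt{1-y_1^2}=1/\varepsilon$. Then $\nabla H(y)\to(1/\varepsilon,-1)$. With $n=(-\varepsilon,1)$ we obtain
$$n\cdot\big(\xi+\xi_2^+\nabla H(y)\big)\to-\varepsilon\xi_1+\xi_2-2\xi_2^+=-\varepsilon\xi_1-|\xi_2|\le-c ,$$
uniformly on $S$. First fix $y$ close to that point, and then take $r$ small in (C.2). This gives (4.1) for the crack $\Sigma_r$ at the point $ry$.

## Appendix D. Proof of Lemma 6.1

All estimates below are uniform for $g\in S$. For a compact set $\omega\subset\Omega$ with smooth boundary and connected complement, let $U_g^\omega$ solve the Neumann problem in $\Omega\setminus\omega$ with data $g$ on $\partial\Omega$ and zero on $\partial\omega$. We normalize it to have zero mean on $\Gamma^{\rm O}$.

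*Step 1: the chamber.* We construct a smooth body $\omega$ diffeomorphic to a closed ball, a point $p_0$ near which $\partial\omega$ is flat, and $\eta>0$, such that
$$\max_{\partial\omega}U_g^\omega\ge U_g^\omega(p_0)+2\eta\quad\text{for all }g\in S. \tag{D.1}$$

Fix a ball $B\Subset\Omega$ with centre $x_0$. None of the harmonic functions $u_g^\emptyset$, $g\in S$, is constant. By the strong maximum principle and compactness of $S$, there are distinct points $x_1,\dots,x_m\in B\setminus\{x_0\}$ and $\eta>0$ with
$$\max_ju_g^\emptyset(x_j)\ge u_g^\emptyset(x_0)+4\eta\quad\text{for all }g\in S .$$
Let $Q$ be a smooth convex body in the unit ball whose boundary is flat near a point $q$. For small $r$, put $\omega_r=\bigcup_{j=0}^m(x_j+rQ)$ and $p_j=x_j+rq$.

Extend $W=U_g^{\omega_r}-u_g^\emptyset$ into $\omega_r$. By scaling, this can be done so that the norm of the gradient grows by a factor independent of $r$. The two weak formulations give
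$$\int_{\Omega\setminus\omega_r}|\nabla W|^2dx=\int_{\omega_r}\nabla u_g^\emptyset\cdot\nabla W\,dx .$$
Hence $\nabla W$ is $O(r^{d/2})$ in $L^2(\Omega)$, and $W$ is $O(r^{d/2})$ in $L^{2d/(d-2)}(\Omega)$.

It follows that $y\mapsto U_g^{\omega_r}(x_j+ry)-u_g^\emptyset(x_j)$ is $O(r)$ in $L^{2d/(d-2)}(B_2\setminus Q)$. This function is harmonic and has zero Neumann data on $\partial Q$. Local estimates give $U_g^{\omega_r}(p_j)=u_g^\emptyset(x_j)+O(r)$. We fix $r$ so that
$$\max_jU_g^{\omega_r}(p_j)\ge U_g^{\omega_r}(p_0)+3\eta .$$

Join the $m+1$ bodies in a chain by disjoint smooth arcs in $B$ that avoid the points $p_j$. Thickening the arcs to tubes of width $h$ and smoothing the junctions gives bodies $\omega^h\supset\omega_r$ diffeomorphic to a ball. The fields $\nabla U_g^{\omega^h}$, extended by zero, are bounded in $L^2$.

Since $d\ge3$, the arcs have zero $(d-1)$-dimensional measure and are removable for Sobolev functions. Therefore every local weak limit of $U_g^{\omega^h}$ as $h\to0$ lies in $H^1(\Omega\setminus\omega_r)$. It satisfies the weak formulation there, so it equals $U_g^{\omega_r}$.

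Local estimates give convergence at the points $p_j$. The convergence is uniform on $S$, because the values at $p_j$ are uniformly bounded linear functionals of $g$. Thus (D.1) holds for $\omega=\omega^h$ with small $h$. We write $U=U_g^\omega$.

*Step 2: the hole.* Choose coordinates with $p_0=0$ and $\omega\cap B_{2\rho}=\{x_d\ge0\}\cap B_{2\rho}$. Take $\rho$ so small that $U\le U(0)+\eta$ in $B_{2\rho}\setminus\omega$. Put $U^*(x',x_d)=U(x',-x_d)$.

For $\delta<\rho/2$, let $\Sigma_\delta=\partial\omega\setminus B_\delta$, with the positive face towards the inside of $\omega$. This is a smooth crack. Denote its state by $u_\delta$. For $w\in V(\Sigma_\delta)$,
$$\mathcal E(w)=\text{const}+\tfrac12\int_{\Omega\setminus\omega}|\nabla(w-U)|^2dx+\tfrac12\int_\omega|\nabla w|^2dx ,$$
where the constant does not depend on $w$ or $\delta$.

Let $M=\max_{\partial\omega}U$, and let $\zeta_\delta$ be a standard cutoff function equal to one in $B_\delta$ and supported in $B_{2\delta}$. The function equal to $U$ outside $\omega$ and to $M+\zeta_\delta(U^*-M)$ inside is admissible. For it, the two integrals above sum to $O(\delta^{d-2})$. Hence, as $\delta\to0$,
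$$u_\delta\to U\ \text{ in }H^1(\Omega\setminus\omega),\qquad u_\delta-c_\delta\to0\ \text{ in }H^1(\operatorname{int}\omega),$$
where $c_\delta$ is the mean of $u_\delta$ over $\omega$.

The jump of $u_\delta$ is nonnegative on all of $\partial\omega$, so $(U-c_\delta)^+\to0$ in $L^2(\partial\omega)$. The functions $U$ are equicontinuous on $\partial\omega$. Therefore $c_\delta\ge M-\eta/2$ for small $\delta$. By (D.1), $c_\delta-U^*\ge\eta/2$ in the half-ball $B_\rho^+=B_\rho\cap\{x_d>0\}$.

The function $w_\delta(x)=u_\delta(x',x_d)-u_\delta(x',-x_d)$ is harmonic in $B_\rho^+$. It is nonnegative on the flat part of the boundary and vanishes there for $|x'|<\delta$. Green's formula with the harmonic function $x_d(|x|^{-d}-\rho^{-d})$ gives
$$\frac{|\mathbb S^{d-1}|}2\,\partial_dw_\delta(0)=\int_{|x'|<\rho}w_\delta(x',0)\big(|x'|^{-d}-\rho^{-d}\big)dx'+\frac d{\rho^{d+1}}\int_{\partial B_\rho\cap\{x_d>0\}}x_d\,w_\delta\,dS .$$
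The first integral is nonnegative. The second is positive for small $\delta$, because $w_\delta-(c_\delta-U^*)\to0$ in $L^2$ of the hemisphere. Thus $\partial_du_\delta(0)=\frac12\partial_dw_\delta(0)>0$ for all $g\in S$. This is (4.1) with $\Sigma_0=\Sigma_\delta$, $y=p_0$ and $n=-e_d$.

## Appendix E. Proof of Lemma 6.2

Choose coordinates with $y=0$ and $n=e_d$. By compactness there are $\rho,c>0$ such that $B_{2\rho}\Subset\Omega\setminus\Sigma_0$ and $\partial_du_g^{\Sigma_0}\le-c$ in $B_{2\rho}$ for all $g\in S$.

*Step 1: the ribbon.* Enlarge $\Sigma_0$ slightly and join its edge, by a band outside $B_\rho$, to the edge of the flat disc $\{x_d=0,\ |x|\le3\rho/2\}$. Since $d\ge3$, the band can be twisted to match the positive faces. We obtain a smooth crack $\Sigma_*\supset\Sigma_0$ which in $B_\rho$ coincides with $\{x_d=0\}$ and has $\nu=e_d$ there.

Take a smooth arc $\ell\subset\Sigma_*$ from the edge of $\Sigma_0$ to the origin. Take smooth cracks $\Sigma_h\subset\Sigma_*$ that decrease to $\Sigma_0\cup\ell$ as $h\to0$.

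The cones $\mathcal C(\Sigma_h)$ are closed in $V(\Sigma_*)$ and decrease to $\mathcal C(\Sigma_0)$, because $\ell$ has zero surface measure. The states $u_h:=u_g^{\Sigma_h}$ are the projections onto these cones of one element of $V(\Sigma_*)$. Hence $u_h\to u_g^{\Sigma_0}$ strongly. The convergence is uniform on $S$, since projections are nonexpansive.

*Step 2: its end stays closed.* We use a barrier argument of the type familiar from the thin obstacle problem [23]. In $B_\rho^+$ put $w_h(x)=u_h(x',x_d)-u_h(x',-x_d)$. Its trace on $\{x_d=0\}$ is $[\![u_h]\!]$, and its limit $w_0$ satisfies $w_0\le-2cx_d$.

Let $P$ be a harmonic polynomial with $P\ge0$ and $\partial_dP\le0$ on $\{x_d=0\}$. We claim that the even reflection of $(w_h-P)^+$ is subharmonic in $B_\rho$. For $0\le\zeta\in C_c^\infty(B_\rho)$ and $\sigma>0$, set
$$\psi=\zeta\min\big((w_h-P)^+/\sigma,\,1\big).$$
On $\{x_d=0\}$ we have $0\le\psi\le C_\sigma[\![u_h]\!]$. So small multiples of the odd extension of $\psi$, of either sign, are admissible variations of $u_h$. This gives $\int_{B_\rho^+}\nabla w_h\cdot\nabla\psi\,dx=0$. Green's formula gives $\int_{B_\rho^+}\nabla P\cdot\nabla\psi\,dx\ge0$. Subtracting and letting $\sigma\to0$, we obtain $\int_{B_\rho^+}\nabla(w_h-P)^+\cdot\nabla\zeta\,dx\le0$, which proves the claim.

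First take $P_0=-2cx_d$. Since $(w_h-P_0)^+\to0$ in $L^2$, subharmonicity makes the convergence uniform in $B^+_{3\rho/4}$. With $\varepsilon=2c/(d\rho)$, we thus have $w_h\le P_0+\varepsilon\rho^2/64$ there for small $h$.

Next, for $a\in B_{\rho/2}\cap\{x_d=0\}$, take
$$P_a=\varepsilon\big(|x-a|^2-d\,x_d^2\big).$$
In $B_\rho^+$ we have $P_a\ge P_0+\varepsilon|x-a|^2$. So $(w_h-P_a)^+$ vanishes for $\rho/8\le|x-a|\le\rho/4$, and by subharmonicity it vanishes for $|x-a|\le\rho/4$. Hence $0\le[\![u_h]\!]\le\varepsilon|x-a|^2$ almost everywhere near $a$. Since $a$ is arbitrary, $[\![u_h]\!]=0$ in $B_{\rho/2}$.

*Step 3: the second crack.* Now $u_h$ is harmonic in $B_{\rho/2}$ and converges to $u_g^{\Sigma_0}$. For small $h$, therefore, $\partial_du_h<0$ in $B_{\rho/4}$ for all $g\in S$. Moreover, the edge of $\Sigma_h$ passes through $B_{\rho/4}$.

Push this edge slightly outwards within $\{x_d=0\}$, in a compact part of $B_{\rho/4}$. This gives a smooth crack $\tilde\Sigma\supsetneq\Sigma_h$. By Lemma 2.2, $\tilde\Sigma$ and $\Sigma_h$ have the same states for all $g\in S$. □
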